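# One Low-Rank Model for All Monotone Weighted Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulesza et al. [2015] argued that a low-rank predictive state representation must be fitted to a chosen weighting of sequence lengths, because no model of a given rank is best for all weightings. In this paper we ask how much extra rank removes the need to choose, and we prove that a polylogarithmic factor is enough. For any system over any finite alphabet, a single model of rank $k\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta))$ comes within a factor $1+\varepsilon$ and an additive $\delta$ of the best system of linear dimension $k$, under every normalized nonincreasing weighting at once. We also show that a logarithmic factor is necessary, and that without monotonicity the required rank is at least polynomial in $1/\delta$.

## 1 INTRODUCTION

A predictive state representation (PSR) computes the probability of an observation sequence as a product of matrices, whose dimension is called its rank [Singh et al., 2004]. Spectral methods recover an exact PSR when the rank is large enough [Boots et al., 2010]. At lower ranks errors are unavoidable, and they can be severe [Kulesza et al., 2014].

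Kulesza et al. [2015] controlled these errors by fixing a weighting function and bounding the weighted loss by discarded singular values. To motivate the weighting, they gave a system for which the preferred rank-one model depends on the prediction horizon, and concluded that no model dominates globally. That argument holds the rank fixed. It leaves open whether a *slightly larger* model can match every rank-$k$ model at every horizon.

The guarantees we know of do not address this, since each concerns one norm chosen in advance. This is true of singular value truncation for weighted automata [Balle et al., 2019] and of the optimal approximation theory for one-letter alphabets [Baratchart et al., 2016, Lacroce et al., 2024]. It is also true of time-limited balanced truncation [Gawronski and Juang, 1990, Duff and Kürschner, 2021]. One could switch between models by counting time steps, but that multiplies the rank by the horizon.

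In this paper we show that a nearly dominating model exists, with rank linear in $k$ and polylogarithmic in the horizon and the accuracy. The main step is a result about PSRs themselves: a bounded rank-$k$ model can be switched off after any horizon, with exponentially small error before that horizon, at only a polylogarithmic cost in rank.

We give background in Section 2 and pose the problem in Section 3. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 BACKGROUND

A system emits observations from a finite set $\mathcal O$, and $f(x)=\Pr(x)$ is the probability that its output begins with $x\in\mathcal O^*$. For $g:\mathcal O^*\to\mathbb R$ we write $\|g\|^2=\sum_x g(x)^2$. A subscript, as in $\|g\|_{\le n}$, $\|g\|_{>n}$ or $\|g\|_I$, restricts the lengths in the sum. A function of length multiplies $g$ pointwise.

### 2.1 Predictive State Representations

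We identify a PSR of rank at most $k$ with the function
$$g(o_1\cdots o_m)=c^\top A_{o_m}\cdots A_{o_1}b,\qquad b,c\in\mathbb R^k,\quad A_o\in\mathbb R^{k\times k},$$
abbreviated $g(x)=c^\top A_xb$. As in spectral learning, its values need not be valid probabilities. The least rank of $f$ is the system's *linear dimension*.

Rank is subadditive under sums and submultiplicative under pointwise products. The product of $r^{|x|}$ and a polynomial in $|x|$ of degree less than $p$ has rank at most $p$.

We call $g$ *$U$-bounded* if $\sum_{|x|=m}g(x)^2\le U^2$ for every $m$. Every system is 1-bounded.

### 2.2 Weighted Loss

For a nonnegative weighting $w$ of lengths, define
$$\mathcal L_w(g)=\|w(f-g)\|^2,\qquad \kappa(w)=\sum_{m\ge0}(m+1)w(m)^2 .$$
Following Kulesza et al. [2015], we require $\kappa(w)<\infty$. Their examples are discounts $w(m)=r^m$, horizons $w(m)=\mathbb I(m\le n)$, and powers $w(m)=(m+1)^{-\alpha}$. All three are nonincreasing. We write $\mathcal L_n$ for the loss at horizon $n$.

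Let $\sigma_i(w)$ be the singular values of the matrix with entries $w(|xx'|)f(xx')$. Their squares sum to at most $\kappa(w)$. Kulesza et al. [2015, Theorem 1 and Equation (26)] show that spectral learning gives a function $g_w$ of rank at most $k$ with
$$\|wf-g_w\|^2\le\sum_{i>k}\sigma_i(w)^2. \tag{1}$$

## 3 DOMINATING MODELS

We seek one PSR $g$, independent of $w$, such that
$$\mathcal L_w(g)\le(1+\varepsilon)\mathcal L_w(q)+\delta\,\kappa(w) \tag{2}$$
for every nonincreasing $w$ and every bounded competitor $q$ of rank $k$. The competitor may depend on $w$.

For nonincreasing $w$, the sequence $w^2$ is a nonnegative combination of horizon indicators. Both sides of (2) are linear in $w^2$, so it suffices to treat horizons.

Informally, the difficulty is already visible with two models. Suppose $q_1$ is very accurate up to length $n$, while $q_2$ is moderately accurate at all lengths. We would like to use $q_2+\mathbb I(|x|\le n)h$, where $h=q_1-q_2$, but the indicator has rank $n+1$.

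A smooth cutoff is cheaper. However, $h$ may become large soon after length $n$, because its own states can act as a timer. A cutoff sharp enough to suppress this needs a rank that grows with $k$, and the two ranks then multiply. We will avoid this product by showing that few directions of the state space need precise timing at any one moment.

## 4 ANALYSIS

Throughout this section, implied constants are absolute.

**Theorem 1.** *For every system, $k\ge1$, $U\ge1$ and $\varepsilon,\delta\in(0,1/2]$, there is a PSR $g$ of rank*
$$O\!\left(k\,\varepsilon^{-7}\log^{11}\frac{U}{\varepsilon\delta}\right)$$
*that satisfies (2) for every nonincreasing $w$ and every $U$-bounded $q$ of rank at most $k$.*

With $U=1$, the competitors include all systems of linear dimension $k$, and hence all $k$-state hidden Markov models. The system being modeled is arbitrary. Weightings bounded by one and supported on lengths up to $N$ have $\kappa(w)\le(N+1)^2$, so a fixed additive error for all of them costs only $k\,\mathrm{polylog}(N)$ states.

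For discounts, boundedness can be dropped. One model can also meet the spectral bound (1) for all horizons and discounts together.

**Corollary 1.** *There is a PSR $g$ of rank $O(k\varepsilon^{-7}\log^{12}(1/\varepsilon\delta))$ with the following properties.*

1. *Inequality (2) holds for every $q$ of rank at most $k$ whenever $w^2$ is a nonnegative mixture of squared discounts. This includes the power weightings.*
2. *For every horizon and every discount, $\mathcal L_w(g)\le(1+\varepsilon)\sum_{i>k}\sigma_i(w)^2+\delta\kappa(w)$.*

Both results rest on the following cutoff theorem.

**Theorem 2.** *Let $h$ be 1-bounded with rank at most $k$, let $n\ge0$, and let $\theta,\eta\in(0,1/2]$. There is a function $\tilde h$ of rank $O(k\theta^{-2}\log^{10}((n+2)/\eta))$ with*
$$\|\tilde h-h\|_{\le n}\le\eta,\qquad \|\tilde h\|_{>n}\le\theta\|h\|_{\le n}+\eta .$$

To prove Theorem 2 we need three lemmas. For a symmetric operator $F$ we write $F[v,v']=v^\top Fv'$ and $F[v]=F[v,v]$.

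### 4.1 Discarding States

Like spectral learning, our construction projects the state after each observation. The projection comes from two Lyapunov inequalities, as in the type II balanced truncation of Benner et al. [2017]. Their error bound is a sum over discarded singular values. We need a bound in terms of the threshold, since we will discard infinitely many.

**Lemma 1.** *Let $g(x)=c^\top T_xb$ on a real Hilbert space. Let $G$ and $\Gamma$ be bounded and positive semidefinite, with $\Gamma$ boundedly invertible, and suppose that for some $\zeta\in(0,1)$,*
$$\sum_oT_o^\top GT_o\preceq G-cc^\top,\qquad \sum_oT_o^\top\Gamma T_o\preceq(1-\zeta)\Gamma .$$
*Let $\Pi$ be the spectral projection of $\Gamma^{-1}G$ for $(\tau^2,\infty)$, where $\tau>0$. Let $\hat g$ be computed by $(c,\{\Pi T_o\},\Pi b)$. Then*
$$\|g-\hat g\|\le\tau\left(1+\operatorname{arsinh}\zeta^{-1/2}\right)\sqrt{\Gamma[b]}.$$

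*Proof.* Scale $b$ so that $\Gamma[b]=1$. The operator $\Gamma^{-1}G$ is self-adjoint in the $\Gamma$ inner product. For $s>0$ let $G_s=G(I+s\Gamma^{-1}G)^{-1}$. This is a parallel sum [Anderson and Duffin, 1969]:
$$G_s[v]=\min_{v'+v''=v}\big(G[v']+\Gamma[v'']/s\big).$$
Applying $T_o$ to a minimizing pair shows that $\sum_oT_o^\top G_sT_o\preceq G_s$. Also $G_s[b]\le1/s$.

Let $v_x=T_xb$, let $\hat v_x$ be the reduced state, and let $e_x$ be the part removed by the last projection. Thus $\hat v_{xo}+e_{xo}=T_o\hat v_x$, and $\hat v_x+e_x=b$ when $x$ is empty.

Take $F$ to be $\Gamma$, $G$ or $G_s$, and put $D=F-\sum_oT_o^\top FT_o\succeq0$. In each case $F[\hat v_x,e_x]=0$. Telescoping over lengths gives
$$\sum_xD[v_x]=F[b],\qquad \sum_x\big(D[\hat v_x]+F[e_x]\big)=F[b],\qquad \sum_xD[v_x,\hat v_x]+m(F)=F[b],$$
where $m(F)=\sum_xF[v_x,e_x]$. All sums converge geometrically because $\zeta>0$. By Cauchy–Schwarz, $0\le m(F)\le2F[b]$. With $F=G$, the three identities give
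$$\|g-\hat g\|^2\le\sum_xD[v_x-\hat v_x]\le2m(G).$$

Let $a=\operatorname{arsinh}\zeta^{-1/2}$ and $s_j=(\pi j/a\tau)^2$. The partial fraction expansion of $1/\sinh$ gives
$$\lambda=\lambda\frac{z}{\sinh z}+2\sum_{j\ge1}(-1)^{j+1}\frac{\lambda}{1+s_j\lambda},\qquad z=\frac{a\tau}{\sqrt\lambda},$$
uniformly for $\lambda\ge0$, with the first term zero at $\lambda=0$. We apply this identity to $\Gamma^{-1}G$.

Each $e_x$ lies in the spectral subspace for $[0,\tau^2]$, where the first term is at most $\tau^2a\sqrt\zeta$. Since $\sum_x\Gamma[v_x]\le1/\zeta$ and $\sum_x\Gamma[e_x]\le1$, that term contributes at most $\tau^2a$ to $m(G)$. Terms with even $j$ contribute nonpositively. Hence
$$m(G)\le\tau^2a+\sum_{j\text{ odd}}\frac4{s_j}=\tau^2\left(a+\frac{a^2}2\right)\le\frac{\tau^2(1+a)^2}{2}.\qquad\square$$

### 4.2 A Coarse Clock

We keep time by moving a signal along a grid, an idea familiar from wave-packet clocks [Woods et al., 2019]. We control its position by exponential tilting, in the manner of Combes and Thomas [1973].

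Fix an integer $p\ge2$ and a time scale $t>0$. Put
$$\zeta=4^{-p},\qquad \Delta=t/(2p^2),\qquad Y=\Delta\mathbb Z .$$
Call a function on $\mathbb R$ *admissible* if it is bounded and is a finite sum of functions $1/\sum_ia_ie^{\lambda_iy}$, where each inner sum is finite, $a_i>0$, and $|\lambda_i|\le p/t$. Translates of admissible functions are admissible.

**Lemma 2.** *There is a real convolution operator $S$ on $\ell^2(Y)$, with summable kernel, such that every admissible $\omega$ satisfies*
$$S^\top\operatorname{diag}(\omega(y))\,S\preceq(1-\zeta)\operatorname{diag}(\omega(y+1)). \tag{3}$$
*Its symbol $s(\xi)=\sum_yS_{y,0}e^{i\xi y}$ has $|s(\xi)|\le1$ for real $\xi$, and $|s(\xi)-e^{i\xi}|\le6\zeta$ for $|\xi|\le p^2/t$.*

*Proof.* Let $\varphi$ have Fourier transform $\exp(-z^{2p})$. Then $\varphi$ is real and even, and decays faster than any exponential. Set
$$S_{y,0}=\frac{\varphi((y-1)/\Delta)}{1+4\zeta}.$$
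For complex $z$, Poisson summation gives
$$(1+4\zeta)\sum_yS_{y,0}\,e^{iz(y-1)/\Delta}=\sum_{l\in\mathbb Z}\alpha_l\exp\big(-(z+2\pi l)^{2p}\big), \tag{4}$$
where $|\alpha_l|=1$ and $\alpha_0=1$.

Take $|\operatorname{Re}z|\le\pi$ and $|\operatorname{Im}z|\le1/(4p)$. If $\operatorname{Re}z^{2p}<0$, then $z$ makes an angle of at least $\pi/(4p)$ with the real axis, which forces $|z|\le1/2$. The term $l=0$ therefore has modulus at most $e^\zeta\le1+2\zeta$. For $l\ne0$ we have $\operatorname{Re}(z+2\pi l)^{2p}\ge(\pi l)^{2p}/2$, so the other terms total at most $\zeta$.

Both claims about $s$ follow by taking $z$ real. Moreover, $(1+3\zeta)^2/(1+4\zeta)^2\le1-\zeta$. Plancherel's theorem for the kernel $S_{y,0}e^{\lambda(y-1)/2}$ then gives
$$\sum_ye^{\lambda y}(Sv)_y^2\le(1-\zeta)\sum_ye^{\lambda(y+1)}v_y^2\qquad\text{for }|\lambda|\le p/t .$$

Now let $1/\omega=\sum_i1/\omega_i$, with each $\omega_i$ a positive multiple of such an exponential. Split $v=\sum_iv^i$, where $v^i_y=v_y\,\omega(y+1)/\omega_i(y+1)$. By Cauchy–Schwarz,
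$$\sum_y\omega(y)(Sv)_y^2\le\sum_{i,y}\omega_i(y)(Sv^i)_y^2\le(1-\zeta)\sum_y\omega(y+1)v_y^2 .$$
Finally, (3) is preserved under sums. $\square$

### 4.3 Cutting Off a Model

Write $u=(y-n)/t$, and define a smooth cutoff and a bump by
$$\chi_t(y)=\frac1{1+e^{p(u-4)}},\qquad \beta_t=\chi_t-\chi_{t/2}.$$
Subtracting $\beta_th$ from $\chi_th$ makes the cutoff twice as sharp. The next lemma approximates this correction, with a rank independent of $t$, while leaving lengths up to $n$ almost untouched.

**Lemma 3.** *Let $h$ have rank at most $k$ and $\|h\|=1$. Let $0<t\le n+1$ and $0<\tau\le1$, and put $\rho=(n+1)p^2e^{-p/2}$. There is a function $d_t$ of rank $O(kp^3/\tau^2)$ with*
$$\|d_t-\beta_th\|=O\big(p^2\tau\|h\|_{\le n}+\rho\big),\qquad \|d_t\|_{\le n}=O(\rho).$$

*Proof.* Take as state space the span in $\ell^2$ of the functions $x'\mapsto h(xx')$, which has dimension at most $k$. Let $b=h$, let $(A_ov)(x)=v(ox)$, and let $c^\top v$ be the value of $v$ at the empty sequence. Then $\|c\|\le1$, and the matrices $C_l=\sum_{|x|=l}A_x^\top cc^\top A_x$ satisfy
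$$\sum_{l\ge0}C_l=I,\qquad \sum_oA_o^\top C_lA_o=C_{l+1}.$$

We use three admissible functions:
$$\gamma(y)=\frac1{1+e^{p(2-u)}+e^{p(u-4)}},\qquad \nu(y)=\frac1{1+e^{p(u+1)}}+e^{-p},\qquad \psi(y)=\frac1{1+e^{p(2-y/t)}}.$$

*Step 1: attaching the clock.* Let $\beta$ be the restriction of $\beta_t$ to $Y$, and let $\mathbf 1_0$ be the unit vector at $0\in Y$. Define
$$T_o=S\otimes A_o,\qquad \tilde b=\mathbf 1_0\otimes b,\qquad \tilde c=\beta\otimes c .$$
This model computes $g(x)=h(x)\,\beta^\top S^{|x|}\mathbf 1_0$. We show that $g$ is close to $\beta_th$.

When $|\operatorname{Im}z|\le\pi/2$ we have $|1+e^z|\ge\max(1,|e^z|)$. So on the strip $|\operatorname{Im}y|\le\pi t/(4p)$, the function $\beta_t$ is analytic and
$$|\beta_t(y)|\le2\min\big(1,e^{p(\operatorname{Re}u-2)},e^{p(4-\operatorname{Re}u)}\big)\le6\gamma(\operatorname{Re}y).$$
This has two consequences. First,
$$Z:=\sum_{y\in Y}\beta_t(y)^2/\gamma(y)=O(p^2).$$
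Second, shifting the contour gives $\beta_t(y)=\int e^{i\xi y}\hat\beta(\xi)\,d\xi$ with $|\hat\beta(\xi)|=O(t)\,e^{-\pi t|\xi|/(4p)}$.

For $m\le n+5t$, we split the integral at $|\xi|=p^2/t$ and use Lemma 2:
$$|\beta^\top S^m\mathbf 1_0-\beta_t(m)|\le\int|s(\xi)^m-e^{i\xi m}|\,|\hat\beta(\xi)|\,d\xi=O\big(mp\zeta+pe^{-\pi p/4}\big).$$
For $m>n+5t$, Cauchy–Schwarz and (3) give $(\beta^\top S^m\mathbf 1_0)^2\le Z\gamma(m)\le Ze^{-p}$, while $|\beta_t(m)|\le6e^{-p}$. Together these give $\|g-\beta_th\|=O(\rho)$.

*Step 2: discarding states.* Let $G$ and $\Gamma$ be block diagonal over $y\in Y$, with blocks
$$G_y=\sum_{l\ge0}\gamma(y+l)C_l,\qquad \Gamma_y=\sum_{l\ge0}\nu(y+l)C_l .$$
For a state at clock position $y$, these measure its future output near the bump and before the horizon, respectively. Note that $e^{-p}I\preceq\Gamma_y\preceq2I$. Applying (3) for each $l$ gives
$$\sum_oT_o^\top GT_o\preceq G-\operatorname{diag}(\gamma)\otimes cc^\top,\qquad \sum_oT_o^\top\Gamma T_o\preceq(1-\zeta)\Gamma .$$
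By Cauchy–Schwarz,
$$(\tilde c^\top v)^2\le Z\sum_y\gamma(y)(c^\top v_y)^2 . \tag{5}$$
Lemma 1 therefore applies with output vector $\tilde c/\sqrt Z$. Let $\Pi$ be its projection, and let $d_t$ be computed by $(\tilde c,\{\Pi T_o\},\Pi\tilde b)$. Since $\Gamma[\tilde b]\le\|h\|_{\le n}^2+2e^{-p}$,
$$\|g-d_t\|=O(p^2\tau)\big(\|h\|_{\le n}+e^{-p/2}\big).$$
With Step 1, this proves the first estimate.

*Step 3: counting the remaining states.* Direct calculation gives
$$\nu(y-6t)-\nu(y)=\frac{1-e^{-6p}}{1+e^{-6p}+e^{p(u-5)}+e^{-p(u+1)}}\ge\frac{\gamma(y)}2 .$$
Hence $\Gamma_y+G_y/2\preceq\Gamma_{y-6t}$. The projection $\Pi$ is block diagonal. If its block at $y$ has rank $r_y$, then
$$r_y\log(1+\tau^2/2)\le\log\det\Gamma_{y-6t}-\log\det\Gamma_y .$$
As $6t=12p^2\Delta$, the sum over $y$ splits into $12p^2$ telescoping series, each at most $k(p+1)$. So $d_t$ has rank at most $\sum_yr_y=O(kp^3/\tau^2)$.

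*Step 4: bounding the output before the horizon.* We must check that the projections do not make the clock run ahead. Let $F_m$ be block diagonal with blocks $\psi(y-m)\Gamma_y$.

Each product $\psi(y-m)\nu(y+l)$ is admissible, because its two logistic factors have slopes of opposite sign. Thus (3) gives
$$\sum_oT_o^\top F_{m+1}T_o\preceq F_m .$$
Each block of $\Pi$ is a $\Gamma_y$-orthogonal projection, so $\Pi$ cannot increase $F_m$. By induction, the reduced states satisfy
$$\sum_{|x|=m}F_m[\hat v_x]\le F_0[\tilde b]\le2e^{-2p}.$$
For $m\le n$ we have $\gamma(y)\le\psi(y-m)$, so (5) gives $(\tilde c^\top v)^2\le Ze^pF_m[v]$. Therefore $\|d_t\|_{\le n}^2\le2Z(n+1)e^{-p}$, which proves the second estimate. $\square$

*Proof of Theorem 2.* Multiply $h$ by $r^{|x|}$, where $r=1-\eta/(2(n+1)^2)$. This preserves the rank, changes $h$ by at most $\eta/2$ in $\|\cdot\|_{\le n}$, and makes $\|h\|\le(n+1)\sqrt{2/\eta}$. After rescaling, and replacing $\eta$ by a fixed power of $\eta/(n+2)$, we may assume $\|h\|=1$.

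Let $t_j=(n+1)2^{-j}$ and $J=\lceil\log_2(5(n+1))\rceil$. On the integers,
$$\chi_{t_J}=\chi_{t_0}-\sum_{j<J}\beta_{t_j}$$
is within $e^{-p}$ of $\mathbb I(m\le n)$.

We approximate the coarsest cutoff directly. With $v=e^{-m/t_0}\in(0,1]$,
$$\chi_{t_0}(m)=\frac{v^p}{v^p+v_0^p},\qquad v_0=e^{-4-n/t_0}\ge e^{-5}.$$
This rational function has modulus at most one on $\{|v|\le v_0/2\}\cup\{|\arg v|\le\pi/(2p)\}$. That set contains a Bernstein ellipse for $[0,1]$ with parameter $R=1+\Omega(1/p)$. By Bernstein's theorem, a function analytic and bounded by one in this ellipse has polynomial approximants of degree $D$ with uniform error at most $2R^{-D}/(R-1)$ [Trefethen, 2013, Theorem 8.2].

So there is a polynomial $\bar\chi$ in $e^{-m/t_0}$, of degree $O(p^2)$, within $e^{-p}$ of $\chi_{t_0}$ for all $m\ge0$. Set
$$\tilde h=\bar\chi h-\sum_{j<J}d_{t_j}.$$
Since $1-\chi_{t_0}(m)\le e^{-p}$ for $m\le n$, Lemma 3 gives
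$$\|\tilde h-h\|_{\le n}=O(J\rho),\qquad \|\tilde h\|_{>n}=O\big(Jp^2\tau\|h\|_{\le n}+J\rho\big).$$
Take $p=\lceil C_0\log((n+2)/\eta)\rceil$ and $\tau=\theta/(C_0p^3)$ for a large absolute constant $C_0$. Then $J\le p$ and both required bounds hold. The rank is $O(kp^2+Jkp^3/\tau^2)=O(kp^{10}/\theta^2)$. $\square$

### 4.4 Splicing Models

We group horizons by the size of their optimal loss, a standard device in simultaneous optimization [Goel and Estrin, 2005].

*Proof of Theorem 1.* It suffices to prove (2) for horizons, with $O(\varepsilon)$ and $O(\delta)$ in place of $\varepsilon$ and $\delta$. Let $N=\lceil1/\delta\rceil$. For $n\le N$ put
$$E(n)=\max\big(\delta,\ \inf_q\mathcal L_n(q)\big),$$
where $q$ ranges over the competitors. This is nondecreasing, and it is at most $N+1$ because zero is a competitor.

Partition $\{0,\dots,N\}$ into maximal intervals $I_1,\dots,I_J$ on which $\lfloor\log_{1+\varepsilon}E(n)\rfloor$ is constant. Let $n_j=\max I_j$ and $E_j=E(n_j)$. Then $J=O(\varepsilon^{-1}\log(1/\delta))$, and for every $X>0$,
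$$\sum_{E_i\le X}E_i=O(X/\varepsilon),\qquad \sum_{E_i\le X}\sqrt{E_i}=O(\sqrt X/\varepsilon). \tag{6}$$

Call $q$ *eligible* for $I_i$ if $\mathcal L_{n_i}(q)\le E_i/\varepsilon^2$. Choose an eligible $q_i$ that minimizes $\|f-q\|_{I_i}^2$ to within $\delta/J$. Let $g^*$ equal $q_i$ on lengths in $I_i$, and zero beyond $N$.

Fix $j$, and take $q$ with $\mathcal L_{n_j}(q)\le(1+\varepsilon)E_j$. If $i\le j$ and $E_i\ge2\varepsilon^2E_j$, then $q$ is eligible for $I_i$, so $\|f-q_i\|^2_{I_i}\le\|f-q\|^2_{I_i}+\delta/J$. For the other $i\le j$ we use $\|f-q_i\|_{I_i}^2\le E_i+\delta/J$ and (6). Summing gives
$$\mathcal L_{n_j}(g^*)\le(1+O(\varepsilon))E_j+\delta . \tag{7}$$

Now put $q_{J+1}=0$ and $h_i=q_i-q_{i+1}$, so that $g^*=\sum_i\mathbb I(|x|\le n_i)h_i$. Each $h_i$ is $2U$-bounded with rank at most $2k$. Eligibility gives
$$\|h_i\|_{\le n_i}\le2\sqrt{E_{i+1}}/\varepsilon\quad(i<J),\qquad \|h_J\|_{\le N}\le2\sqrt{N+1}/\varepsilon .$$
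Apply Theorem 2, after rescaling by $2U$, to each $h_i$ at horizon $n_i$, with $\theta=\varepsilon^3$ and absolute accuracy $\eta=\varepsilon\sqrt\delta/J$. The sum $g=\sum_i\tilde h_i$ has the claimed rank.

For $n\in I_j$, (6) gives
$$\|g-g^*\|_{\le n}\le2J\eta+\theta\sum_{i<j}\|h_i\|_{\le n_i}=O\big(\varepsilon\sqrt{E_j}\big).$$
Combining this with (7) and $E_j\le(1+\varepsilon)E(n)$, every competitor $q$ satisfies
$$\mathcal L_n(g)\le(1+O(\varepsilon))\mathcal L_n(q)+O(\delta).$$

The same estimates give $\|g-g^*\|=O(\sqrt{N+1})$. So for $n>N$ we have $\mathcal L_n(g)=O(n+1)$. This is $O(\delta)\kappa(w)$, because horizon $n$ has $\kappa(w)=(n+1)(n+2)/2$. $\square$

*Proof of Corollary 1.* Choose $p=O(\log(1/\varepsilon\delta))$ with $(2/3)^p\le\varepsilon\delta$. Apply Theorem 1 with rank $pk$ and $U=2^{p+2}/\delta$. For each horizon or discount we exhibit a suitable bounded competitor, and then rescale $\varepsilon$ and $\delta$ by constants.

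In both families $\mathcal L_w(0)\le\sum_mw(m)^2\le\sqrt{2\kappa(w)}$. If $\kappa(w)\ge2/\delta^2$, zero is therefore a suitable competitor, so assume otherwise. For a horizon we use $g_w$ from (1), which has $\|g_w\|\le2\sqrt{\kappa(w)}\le U$.

For a discount $w(m)=e^{-sm}$, let $q$ have rank at most $k$. We may assume $\mathcal L_w(q)\le\mathcal L_w(0)$, so that $\|wq\|\le2\sqrt{\kappa(w)}$. Let $\phi(m)$ be the probability that a Poisson variable of mean $2sm$ is less than $p$. This function has rank at most $p$, and Chernoff bounds give
$$\phi\le2^pw,\qquad (1-\phi)w\le(2/3)^p .$$
Thus $\phi q$ is $U$-bounded with rank at most $pk$. Also
$$\|(1-\phi)wf\|^2\le(2/3)^p\sum_mw(m)\le2\varepsilon\delta\,\kappa(w).$$
Writing $f-\phi q=\phi(f-q)+(1-\phi)f$ gives $\mathcal L_w(\phi q)\le(1+\varepsilon)\mathcal L_w(q)+4\delta\kappa(w)$.

This proves the first property for discounts, and it extends to mixtures by linearity in $w^2$. Taking $q=g_w/w$, which has rank at most $k$, completes the second. $\square$

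## 5 LOWER BOUNDS

We now show that the rank must grow and that both hypotheses of Theorem 1 are needed. These conclusions hold even if $1+\varepsilon$ in (2) is replaced by any constant $C\ge1$. Implied constants in this section may depend on $C$, and $\delta$ is sufficiently small.

Consider a system over $\{\mathtt a,1,\dots,d\}$. For each $m\ge0$ and $o\in\{1,\dots,d\}$, its output begins with $\mathtt a^mo$ with probability $\pi_m=\lambda(1-\lambda)^m/d$. The next symbol is $o$ with probability $u_o(m)$, and $\mathtt a$ otherwise. All later symbols are independent and uniform.

A competitor of the same form, with $u'$ in place of $u$, has loss
$$2\sum_{m,o}\pi_m^2\big(u_o(m)-u'_o(m)\big)^2\sum_{l\ge0}\frac{w(m+2+l)^2}{(d+1)^l}. \tag{8}$$
If $u'$ is constant in $m$ and nonzero for only $s$ symbols, the competitor has linear dimension at most $s+3$.

### 5.1 Many Horizons

Let $s=k-3$, and divide $d=Js$ symbols into $J$ groups of size $s$. Fix an integer $R$ with $R^2\ge136C$. Set $n_j=R^{4j}$ and $\lambda=1/(2n_J)$, so that $\pi_m\ge\pi_0/2$ for $m\le n_J$. For $o$ in group $j$, let
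$$u_o(m)=R^{-j}\,\mathbb I(m<n_j).$$
Take $J$ maximal subject to $\delta n_J^2\le s\pi_0^2$, that is, $4J^2sR^{16J}\le1/\delta$. If $\delta\le k^{-2}$, then $J=\Omega(\log(1/\delta))$.

At horizon $n_j+1$, use the competitor with $u'=R^{-j}$ on group $j$ and zero elsewhere. By (8), its loss is at most
$$4s\pi_0^2\sum_{i\ne j}R^{-2i}\min(n_i,n_j)\le16s\pi_0^2R^{2j-2}.$$
Here $\kappa(w)\le n_J^2$, so a model $g$ satisfying (2) with factor $C$ has loss at most $17Cs\pi_0^2R^{2j-2}$. For some $m_j<n_j$, its total squared error on the sequences $\mathtt a^{m_j}oo'$ is therefore at most $17Cs\pi_0^2R^{-2j-2}$.

Form the $d\times d$ matrix with entries $g(\mathtt a^{m_j}oo')R^j/\pi_{m_j}$, where $j$ is the group of the row $o$. Its rank is at most that of $g$. Its squared Frobenius distance from the identity is at most $68Cd/R^2\le d/2$, so its rank is at least $d/2$. We have proved the following.

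**Claim 1.** *For $k\ge4$ and $\delta\le k^{-2}$, there is a system for which competing with all systems of linear dimension at most $k$, at all horizons, requires rank $\Omega(k\log(1/\delta))$.*

In particular, the additive term in (2) cannot be removed.

### 5.2 Non-monotone Weights and Unbounded Competitors

Now let $d=\lceil64C\rceil$ and $\lambda=1/(2n)$. Set $u_1(m)=\mathbb I(m=n)$, and let the other $u_o$ vanish. Take $n$ maximal subject to $\delta(2n+3)^2\le\pi_0^2/32$, so that $n=\Theta(\delta^{-1/4})$. Write $z_m=g(\mathtt a^m11)$.

At horizon $2n+2$, the competitor $u'=0$ has loss at most $4\pi_0^2$. Competing with it forces $\sum_{m\le2n}z_m^2=O(\pi_0^2)$.

By (8), each of the following competitors has loss at most $2\pi_0^2/d$:

- Under the non-monotone weighting $w(m)=\mathbb I(m=n+2)$, the system with $u_1'\equiv1$. It has linear dimension at most 4.
- At horizon $n+2$, the unbounded PSR given formally by $u_1'(m)=\mu^{m-n}$ for large $\mu$. It has rank at most 5.

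Competing with either one forces $(z_n-\pi_n)^2\le\pi_0^2/16$, and hence $z_n\ge\pi_0/4$.

If $g$ has rank $K$, the matrix $H=(z_{i+j})_{0\le i,j\le n}$ has rank at most $K$. Its antidiagonal sum is at most its nuclear norm, so
$$(n+1)z_n\le\sqrt K\,\|H\|_F=O\big(\pi_0\sqrt{K(n+1)}\big).$$
Thus $K=\Omega(n)$, which gives our second claim.

**Claim 2.** *If either monotonicity of $w$ or boundedness of $q$ is dropped from Theorem 1, then rank $\Omega(\delta^{-1/4})$ can be necessary, already for $k=5$.*

## 6 CONCLUSION

At a fixed rank, the choice of weighting function matters, as Kulesza et al. [2015] observed. We proved that for nonincreasing weightings a polylogarithmic increase in rank removes the need to choose. For fixed $\varepsilon$ and small $\delta$, the worst-case rank needed to compete with all systems of linear dimension $k$ lies between $\Omega(k\log(1/\delta))$ and $O(k\log^{11}(1/\delta))$. We have not determined the exact power of the logarithm. Our construction also starts from a good model for each horizon, and learning the combined model efficiently from data remains open.
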